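\documentclass[notitlepage,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Containment Control Under Directed Graphs and Ordered Communication Does Not Need a Nonnegative Impulse Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Containment control is studied for agents that exchange time-stamped packets over a directed graph, with delays, losses and blackouts of bounded but unknown length. The small-gain argument yields a design independent of the graph and of the blackout bound only when the followers' impulse responses are nonnegative. We show that nonnegativity is not needed if each follower keeps its most recent packet. For stable linear followers of unit static gain, it suffices that every negative lobe lie between positive shoulders that are as high as the lobe is deep, and longer by an absolute (very large) factor. Containment then holds for every blackout bound and sampling scheme, provided that each follower is reachable from a leader and the leaders' velocities tend to zero. For double integrators with a velocity observer, any common limit velocity is allowed. The filter $(s^2-cs+1)/(s+1)^3$ with small $c>0$ is an example, and no sign-changing example has lower order. The proof rests on a maximum principle for chains of sign-changing convolutions and monotone changes of time. For a fixed sampling period, a simpler condition admits impulse responses of arbitrarily large $L_1$ norm.
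\end{abstract}

\section{Introduction}

In containment control, a group of followers must approach the convex hull of a group of leaders using only data from their neighbors \cite{MRM}. If the data travel through a packet network, the designer may know neither the graph nor the length of the communication blackouts. One therefore looks for follower dynamics that work for all graphs and all blackout bounds at once.

Abdessameud, Polushin and Tayebi \cite{APT} gave such a design for second-order agents. Each follower filters an average of its neighbors' extrapolated positions, and the gains are chosen so that the filter is a cascade of first-order lags. Its impulse response $g$ is then nonnegative, so $\|g\|_1=1$ and the small-gain theorem of \cite{APT14} applies. Small-gain arguments also cover nonlinear and high-order agents \cite{APT15,AT16}. The protocol of \cite{APT} has a feature that this argument does not use. Packets carry sequence numbers, and a follower never returns to an older packet. In this paper, we ask whether this ordering makes the nonnegativity of $g$ unnecessary.

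The known results suggest a negative answer. Positive systems tolerate time-varying delays \cite{Briat}, whereas taking absolute values is unavoidable for chaotic relaxation \cite{CM} and for robustness against arbitrary time-varying perturbations \cite{DO}. Frequency-domain tests allow sign changes, but they concern constant delays \cite{MPA}. Packet numbering \cite{SH} and bounds on the delay rate \cite{SF} are known to improve stability estimates, but those estimates depend on the size of the delay. There is also a direct obstacle. If $g$ changes sign, a step acquires a ripple on passing through one follower, and a suitably timed ripple raises a peak on passing through the next. Blackouts can retime the ripples at every hop, and the number of hops is unlimited.

The main contribution is to prove that these two effects need not accumulate. Lemma~\ref{lem:chain} exhibits sign-changing kernels such that no chain of convolutions and nondecreasing changes of time takes a unit step out of $[0,1]$. This gives containment for heterogeneous linear followers (Theorem~\ref{thm:net}) and for double integrators (Theorem~\ref{thm:di}), under assumptions on the graph, the blackouts and the leaders that are those of \cite{APT}. Theorem~\ref{thm:neg} shows that the ordering is responsible: without it, every sign-changing kernel fails on some graph. Hence no argument that treats the delays merely as operators of unit gain can give these results.

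To our knowledge, no sign-changing kernel was previously known to work for all graphs and all blackout bounds. The result that is uniform in the sampling scheme is qualitative, since our proof admits only extremely small negative lobes. For a fixed sampling period we also give an elementary condition that admits large ones.

\section{Background and Problem Formulation}

All signals are scalar. Vector positions are handled coordinate by coordinate. We write $\one_E$ for the indicator of $E$. A \emph{kernel} is a function $g\in L_1(\R)$ with $\int g=1$, and its step response is $\sigma(t)=\int_{-\infty}^t g$. Impulse responses are extended by zero to $t<0$.

\subsection{Graph theory background}

The followers are $\mathfrak F=\{1,\dots,m\}$ and the leaders are $\mathfrak L=\{m+1,\dots,n\}$. The weight $a_{ij}\ge0$ is positive when follower $i$ receives data from agent $j$. Leaders receive no data.

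\begin{assumption}\label{as:graph}
Every follower can be reached from some leader by a directed path.
\end{assumption}

Put $\mu_{ij}=a_{ij}/\sum_k a_{ik}$ and $\mathscr G=(\mu_{ij})_{i,j\in\mathfrak F}$. Under Assumption~\ref{as:graph}, the spectral radius satisfies $\rho(\mathscr G)<1$. Given leader values $\eta_j$, the equations
\begin{equation}\label{eq:target}
\eta_i^c=\sum_{j=1}^n\mu_{ij}\eta_j^c\quad(i\in\mathfrak F),\qquad \eta^c_j=\eta_j\quad(j\in\mathfrak L)
\end{equation}
have a unique solution, and each $\eta_i^c$ is a fixed convex combination of the leader values \cite{MRM,APT}.

\subsection{Communication process}

Let $\theta_{ij}(t)$ be the sending time of the packet from agent $j$ that follower $i$ uses at time $t$. Negative sending times refer to arbitrary bounded measurable initial data.

\begin{assumption}\label{as:comm}
Each $\theta_{ij}:\R\to\R$ is nondecreasing, and $t-T^*\le\theta_{ij}(t)\le t$ for some $T^*<\infty$.
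\end{assumption}

This includes the process of \cite{APT}. Packets may be lost or overtake one another, and monotonicity results from keeping the most recent one. No sampling period is assumed unless stated.

\subsection{Problem statement}

Consider, for $t\ge0$, the network
\begin{equation}\label{eq:net}
\begin{aligned}
\dot\eta_i&=\Psi_i, && i\in\mathfrak L,\\
\dot\zeta_i&=H_i\zeta_i+B_i\sum_{j=1}^n\mu_{ij}\eta_j(\theta_{ij}(t))+\Phi_i,\qquad \eta_i=C_i\zeta_i, && i\in\mathfrak F.
\end{aligned}
\end{equation}
Here $H_i$ is Hurwitz and $-C_iH_i^{-1}B_i=1$, so the impulse response $g_i(t)=C_ie^{H_it}B_i$ is a kernel. The signals $\Phi_i,\Psi_i$ are perturbations.

\begin{definition}
Network \eqref{eq:net} \emph{achieves containment} if, for all initial data and all bounded $\Phi,\Psi$, the signals $\eta_i-\eta_i^c$ and $\dot\zeta_i$, $i\in\mathfrak F$, are bounded, and they tend to zero whenever $\Phi,\Psi$ do. An impulse response $g$ is \emph{universal} if every network with all $g_i=g$ that satisfies Assumptions~\ref{as:graph} and~\ref{as:comm} achieves containment.
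\end{definition}

The small-gain argument shows that nonnegative impulse responses are universal. The problem is to decide whether any others are.

\section{Technical Lemma}

\begin{definition}\label{def:dom}
Let $\Lambda>2$. A kernel $g$ is \emph{$\Lambda$-dominated} if there are finitely many (possibly no) triples $t_l\in\R$, $w_l>0$, $\delta_l>0$ such that, almost everywhere,
\begin{equation}\label{eq:dom}
g(t)\ge\sum_l\delta_l\big(\one_{\{|t-t_l|\le\Lambda w_l\}}-2\cdot\one_{\{|t-t_l|\le w_l\}}\big).
\end{equation}
\end{definition}

Thus $g$ may fall to $-\delta_l$ on an interval if it is at least $\delta_l$ on the rest of a concentric interval $\Lambda$ times as long. Given kernels $g_1,\dots,g_\ell$ and nondecreasing maps $\theta_1,\dots,\theta_\ell:\R\to\R$, define the \emph{chain}
\begin{equation}\label{eq:chain}
W=W_1\cdots W_\ell,\qquad W_kf=g_k*(f\circ\theta_k).
\end{equation}

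\begin{lemma}\label{lem:chain}
There is an absolute constant $\Lambda$ with the following property. Suppose that one of these conditions holds:
\begin{itemize}
\item[(A)] all the kernels are $\Lambda$-dominated;
\item[(B)] for some $T>0$, all the maps $\theta$ take values in $T\Z$, and all the kernels satisfy $\int_t^{t+T}g\ge0$ for every $t\in\R$.
\end{itemize}
Then $0\le Wf\le1$ for every nondecreasing $f:\R\to[0,1]$, whatever the length of the chain.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{remark}
From now on $\Lambda$ is this constant. Our proof gives $\Lambda=3^{9000}+2$, which we have not tried to optimize. Some restriction on $f$ is essential, since a sign-changing kernel maps certain $[0,1]$-valued inputs outside $[0,1]$. The lemma says that a chain cannot manufacture such an input from a monotone one, although the signals along it need not be monotone.
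\end{remark}

\section{Containment Control of Linear Followers}

\begin{theorem}\label{thm:net}
Consider network \eqref{eq:net} under Assumptions~\ref{as:graph} and~\ref{as:comm}. If the $g_i$ and $\theta_{ij}$ satisfy condition (A) or condition (B) of Lemma~\ref{lem:chain}, then the network achieves containment.
\end{theorem}

\begin{proof}
Let $\Phi,\Psi$ be bounded. For $i\in\mathfrak F$, put $\tilde\zeta_i=\zeta_i+H_i^{-1}B_i\eta_i^c$ and $e_i=C_i\tilde\zeta_i=\eta_i-\eta_i^c$ for $t\ge0$, and put $e_i=0$ for $t<0$. By \eqref{eq:target},
\begin{equation}\label{eq:err}
\dot{\tilde\zeta}_i=H_i\tilde\zeta_i+B_i\sum_{j\in\mathfrak F}\mu_{ij}e_j(\theta_{ij}(t))+\Upsilon_i,
\end{equation}
where $\Upsilon_i$ is bounded on $[0,T^*]$ and, for $t\ge T^*$,
\[
\Upsilon_i=\Phi_i+H_i^{-1}B_i\dot\eta_i^c+B_i\sum_{j=1}^n\mu_{ij}\big(\eta_j^c(\theta_{ij}(t))-\eta_j^c(t)\big).
\]
Since $|\dot\eta_j^c|\le\max_k|\Psi_k|$, the signal $\Upsilon_i$ is bounded, and it tends to zero if $\Phi,\Psi$ do. Solving \eqref{eq:err} gives
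\[
e=\mathcal Te+d,\qquad(\mathcal Te)_i=\sum_{j\in\mathfrak F}\mu_{ij}\,g_i*(e_j\circ\theta_{ij}),
\]
where $d$ has the same two properties and vanishes for $t<0$. The kernels are bounded and $\theta_{ij}(t)\le t$, so $\mathcal T^\ell$ has norm at most $(c_0t)^\ell/\ell!$ on $[0,t]$, for some constant $c_0$. Hence $e=\sum_{\ell\ge0}\mathcal T^\ell d$ pointwise.

Expand $\mathcal T^{\ell+1}d$ over walks in the follower graph. Each term is a product of $\ell+1$ weights $\mu_{ij}$ times a function $Wf$. Here $W$ is a chain of length $\ell$ and $f=g_i*(d_j\circ\theta_{ij})$ for some $i,j$. This $f$ is Lipschitz and vanishes for $t\le0$. Moreover $\|f\|_\infty+\|\dot f\|_\infty\le c_1\|d\|_\infty$, with $c_1$ depending only on the kernels.

Let $E(x,t)=(W\one_{(-\infty,x)})(t)$. Since $W$ is causal and preserves constants, Fubini's theorem gives
\begin{equation}\label{eq:lag}
(Wf)(t)=f(t)-\int_0^tE(x,t)\dot f(x)\,dx.
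\end{equation}
Lemma~\ref{lem:chain}, applied to $\one_{[x,\infty)}$, gives $0\le E\le1$. Choose $a>0$ such that
\[
A=e^{aT^*}\max_i\int_0^\infty|g_i(s)|e^{as}\,ds<\infty.
\]
We have $\one_{(-\infty,x)}(t)\le e^{-a(t-x)}$, and each factor of $W$ multiplies a bound of this form by at most $A$. Therefore
\[
\int_0^tE(x,t)\,dx\le\int_0^\infty\min\{1,A^\ell e^{-as}\}\,ds=\frac{1+\ell\log A}{a}.
\]
Using this in \eqref{eq:lag} and summing over walks, we obtain
\[
\|\mathcal T^{\ell+1}d\|_\infty\le c_2(\ell+1)\|\mathscr G^{\ell+1}\|_\infty\|d\|_\infty
\]
with $c_2$ independent of $\ell$. As $\rho(\mathscr G)<1$, the series for $e$ converges uniformly, and $e$ is bounded. If $d\to0$, each term tends to zero, and so does $e$. The claims about $\dot\zeta_i=\dot{\tilde\zeta}_i-H_i^{-1}B_i\dot\eta_i^c$ now follow from \eqref{eq:err}.
\end{proof}

In particular, containment survives when a nonnegative impulse response is pushed slightly through its interior zeros.

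\begin{corollary}\label{cor:open}
Let $I\subset(0,\infty)$ be a compact interval. Let $g_0\ge0$ be continuous on $I$, with finitely many zeros, none at the endpoints. There is $\delta>0$ such that every impulse response $g$ as in \eqref{eq:net} with $|g-g_0|\le\delta$ on $I$ and $g\ge0$ outside $I$ is $\Lambda$-dominated, and hence universal.
\end{corollary}

\begin{proof}
Let $t_l$ be the zeros. Choose $w>0$ so that the intervals $|t-t_l|\le\Lambda w$ are disjoint and lie in $I$. Let $2\delta>0$ be the minimum of $g_0$ over the points of $I$ at distance at least $w$ from all zeros. Then $g\ge\delta$ at those points and $g\ge-\delta$ everywhere. This gives \eqref{eq:dom} with $w_l=w$ and $\delta_l=\delta$.
\end{proof}

\section{Containment Control of Double-Integrators}

Let $\dot p_i=v_i$ and $\dot v_i=\Gamma_i$ for all agents.

\begin{assumption}\label{as:lead}
For $i\in\mathfrak L$, the input $\Gamma_i$ is bounded, $\Gamma_i\to0$, and $v_i\to v_d$ for a common constant $v_d$.
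\end{assumption}

We use the observer, extrapolation and tracking law of \cite{APT}, with a general reference filter. Put $\hat v_j=v_j$ for leaders, and for $i\in\mathfrak F$ let
\begin{equation}\label{eq:law}
\begin{aligned}
\dot{\hat v}_i&=-L_i\Big(\hat v_i-\sum_j\mu_{ij}\hat v_j(\theta_{ij}(t))\Big),\\
\vartheta_i&=\sum_j\mu_{ij}\big[p_j(\theta_{ij}(t))+(t-\theta_{ij}(t))\hat v_j(\theta_{ij}(t))\big],\\
\dot z_i&=A_iz_i+b_i\vartheta_i-A_i^{-1}b_i\hat v_i,\qquad \psi_i=c_iz_i+d_i\vartheta_i,\\
\Gamma_i&=-k_{d_i}(v_i-\hat v_i)-k_{p_i}(p_i-\psi_i).
\end{aligned}
\end{equation}
The gains $L_i,k_{p_i},k_{d_i}$ are positive, $A_i$ is Hurwitz, and $Q_i(s)=d_i+c_i(sI-A_i)^{-1}b_i$ satisfies $Q_i(0)=1$. In \cite{APT}, $Q_i$ is $1$ or a first-order lag, and $s^2+k_{d_i}s+k_{p_i}$ has real roots.

\begin{theorem}\label{thm:di}
Suppose Assumptions~\ref{as:graph}--\ref{as:lead} hold. Suppose also that condition (A) or (B) holds for the impulse responses of
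\[
G_i(s)=\frac{k_{p_i}Q_i(s)}{s^2+k_{d_i}s+k_{p_i}},\qquad i\in\mathfrak F.
\]
Then, under \eqref{eq:law} and for all initial data, $v_i-v_d$ and $p_i-p_i^c$ are bounded and tend to zero for every $i\in\mathfrak F$. Here $p^c$ is defined by \eqref{eq:target}.
\end{theorem}

\begin{proof}
The observers form a network \eqref{eq:net} with nonnegative kernels and $\Psi_j=\Gamma_j$. By Theorem~\ref{thm:net}, each $\hat v_i$ is bounded and tends to $v_d$. Put $\bar p_i=p_i-v_dt$, $\bar v_i=v_i-v_d$, $\bar z_i=z_i+A_i^{-1}b_iv_dt$ and $\bar\vartheta_i=\vartheta_i-v_dt$. Using $Q_i(0)=1$, we find
\begin{align*}
\bar\vartheta_i&=\sum_j\mu_{ij}\bar p_j(\theta_{ij}(t))+\sum_j\mu_{ij}(t-\theta_{ij}(t))\big(\hat v_j(\theta_{ij}(t))-v_d\big),\\
\dot{\bar z}_i&=A_i\bar z_i+b_i\bar\vartheta_i-A_i^{-1}b_i(\hat v_i-v_d),\qquad \dot{\bar p}_i=\bar v_i,\\
\dot{\bar v}_i&=-k_{d_i}\bar v_i-k_{p_i}(\bar p_i-c_i\bar z_i-d_i\bar\vartheta_i)+k_{d_i}(\hat v_i-v_d).
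\end{align*}
This is a network \eqref{eq:net} with outputs $\bar p_i$, transfer functions $G_i$, and bounded perturbations that tend to zero. Since $\bar p_i-\bar p_i^c=p_i-p_i^c$, Theorem~\ref{thm:net} completes the proof.
\end{proof}

\section{Necessary Conditions}

The next result delimits Theorem~\ref{thm:net}. Part i) adapts the classical worst-case construction of \cite{CM,DO}.

\begin{theorem}\label{thm:neg}
In \eqref{eq:net}, let the followers be identical, with kernel $g$ and step response $\sigma$. Let $\Phi=0$ and let the leaders rest at the origin. Fix $T>0$ and put $\rho=\rho(\mathscr G)$.
\begin{itemize}
\item[i)] If $\rho\|g\|_1>1$, there is a map $\theta:\R\to T\Z$, not necessarily monotone, with $t-\theta(t)$ nonnegative and bounded, such that the network with all $\theta_{ij}=\theta$ has an unbounded output for some initial data.
\item[ii)] If $\rho\max\{\sigma(t_0),1-\sigma(t_0)\}>1$ for some $t_0>0$, the same holds with $\theta$ nondecreasing.
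\end{itemize}
\end{theorem}

\begin{proof}
Along a Perron eigenvector of $\mathscr G$, the network reduces to $\dot\zeta=H\zeta+\rho By(\theta(t))$, $y=C\zeta$. Let $L$ be a large multiple of $T$. During the period $[2kL,2kL+2L)$, use only the samples $a_k=y(2kL-L)$ and $b_k=y(2kL)$.

For i), at time $\tau$ before the end of the first half-period use $a_k$ if $g(\tau)>0$, and $b_k$ otherwise. Exchange their roles in the second half-period. For ii), use $a_k$ and then switch once to $b_k$, at time $t_0$ before either the end or the middle of the period.

In each case $(a_k,b_k,\zeta(2kL))$ evolves by a fixed linear map. As $L\to\infty$, this map converges to one for which
\[
a_{k+1}-b_{k+1}=\rho\gamma\,(a_k-b_k),
\]
where $\gamma$ is $\|g\|_1$, $\sigma(t_0)$ or $1-\sigma(t_0)$, respectively. If $\rho\gamma>1$, the map has spectral radius above one for large $L$. Some vector in its range then has an unbounded orbit. That vector satisfies $b=C\zeta$, so it gives valid initial data. Since $H$ is Hurwitz, $y$ must be unbounded.
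\end{proof}

Two followers that listen to each other, and weakly to a leader, have $\rho$ arbitrarily close to one. By i), every sign-changing kernel therefore fails on some graph once the ordering is dropped. By ii), a universal impulse response satisfies $0\le\sigma\le1$.

\begin{corollary}\label{cor:order}
The least order of a universal impulse response that changes sign is three.
\end{corollary}

\begin{proof}
Suppose $g$ changes sign and has order at most two. If its poles are real, it changes sign exactly once, so $\sigma$ either starts below $0$ or approaches $1$ from above. If they are not real, $\sigma-1$ is a damped sinusoid. In both cases $\sigma$ leaves $[0,1]$. Example~1 below has order three.
\end{proof}

\section{Examples}

\noindent\emph{Example 1.} The filter $(s^2-cs+1)/(s+1)^3$ has impulse response
\[
g_c(t)=e^{-t}\big[(1+\tfrac c2)(t-1)^2-\tfrac c2\big].
\]
For $c>0$ we have $g_c(1)<0$. For all sufficiently small $c>0$, Corollary~\ref{cor:open} with $I=[\frac12,\frac32]$ shows that $g_c$ is universal.

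\medskip
\noindent\emph{Example 2.} In \eqref{eq:law}, take $k_{p_i}=1$, $k_{d_i}=2$ and $Q_i(s)=(2s^2-cs+1)/(s+1)^2$. The impulse response of $G_i$ is
\[
te^{-t}\big[\tfrac12(t-2)^2-\tfrac c6\,t(3-t)\big],
\]
which is negative at $t=2$ when $c>0$. For sufficiently small $c>0$, it is $\Lambda$-dominated by Corollary~\ref{cor:open} with $I=[1,3]$, so Theorem~\ref{thm:di} applies.

\medskip
\noindent\emph{Example 3.} Let packets be sent at multiples of a fixed $T$, as in \cite{APT}. For $\omega>0$, consider the third-order filter with step response
\[
\sigma(t)=1-e^{-t}+(1-e^{-T})e^{-t}\sin^2\omega t,\qquad t\ge0.
\]
Then $\sigma(t+T)\ge1-e^{-t-T}\ge\sigma(t)\ge0$ for $t\ge0$, so condition (B) holds for every $\omega$. However, $\|g\|_1\to\infty$ as $\omega\to\infty$. On any graph that satisfies Assumption~\ref{as:graph} and has a cycle of followers, these filters achieve containment under Assumption~\ref{as:comm}. For large $\omega$, they can be destabilized on that same graph if the ordering is dropped.

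\section{Conclusion}

Keeping the most recent packet strictly enlarges the class of linear followers that achieve containment for all leader-reachable graphs and all blackout bounds. Sign-changing impulse responses become admissible from order three onward. We have not characterized all universal impulse responses, and the best constant $\Lambda$ in Lemma~\ref{lem:chain} remains unknown.

\appendix
\section{Proof of Lemma~\ref{lem:chain}}\label{app}

Under (B), each step response satisfies $\sigma(t+T)\ge\sigma(t)$ and has limits $0$ and $1$, so $0\le\sigma\le1$. For nondecreasing $f:\R\to[0,1]$, the function
\[
(g*f)(t)=f(-\infty)+\int\sigma(t-x)\,df(x)
\]
takes values in $[0,1]$ and is nondecreasing along $T\Z$. Its composition with the next map $\theta$ is thus nondecreasing, and the claim follows by induction.

For (A), we first prove a maximum principle for three operations on finite sequences. We then simulate a sign-changing convolution by these operations.

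\subsection{A maximum principle for words}

A \emph{word} is a nonempty finite real sequence $x=(x_0,\dots,x_k)$. The \emph{steps} are the words $\chi_i$, $0\le i\le k+1$, whose first $i$ entries are $0$ and whose other entries are $1$. We use the following linear operations, all of which preserve constants.
\begin{itemize}
\item \emph{Resampling}: replace $x$ by $(x_{\theta(0)},\dots,x_{\theta(k')})$, with $\theta$ nondecreasing.
\item \emph{Splitting} of strength $\eps\ge0$: between $x_{i-1}$ and $x_i$, insert $M+\eps d/2$ and then $M-\eps d/2$, where $M=(x_{i-1}+x_i)/2$ and $d=x_i-x_{i-1}$.
\item \emph{Fusion} of strength $\eps\ge0$: replace the triple $x_{i-1},x_i,x_{i+1}$ by the single entry $M+\eps(M-x_i)$, where $M=(x_{i-1}+x_{i+1})/2$.
\end{itemize}
Splitting creates a ripple, and fusion can use a ripple to raise a peak. Both are called \emph{gates}. A gate is \emph{weak} if its strength is at most $\eps_0=10^{-3}$.

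The induction needs a class that allows stronger gates at the ends. Call a finite sequence of operations \emph{admissible} if each end of the word is \emph{held} up to some time and \emph{free} afterwards, subject to the rules below. The two ends may switch at different times, and either phase may be empty.
\begin{itemize}
\item While an end is held, resamplings keep its entry at that end, and no fusion involves that entry. A splitting of the pair at that end may have strength up to $6\eps_0$.
\item While an end is free, a fusion of the triple at that end may have strength up to $6\eps_0$.
\item All other gates are weak.
\end{itemize}
Any sequence of resamplings and weak gates is admissible, with both ends free throughout.

\begin{lemma}\label{lem:word}
If $P$ is admissible and $x$ is a step, then $y=Px$ satisfies
\begin{equation}\label{eq:harnack}
0\le y_s\le2y_t,\qquad 0\le1-y_t\le2(1-y_s)\qquad\text{for all }s\le t.
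\end{equation}
\end{lemma}

\begin{proof}
We use induction on the number $N$ of gates. For $N=0$ the output is a step. Let $N\ge1$ and assume the lemma for fewer than $N$ gates.

\medskip
\noindent\emph{Step 1: Duality.} Let $P$ be admissible with fewer than $N$ gates. We claim that
\begin{equation}\label{eq:dual}
0\le P\chi_j\le2P\chi_i\quad\text{entrywise, for }1\le i\le j\le k.
\end{equation}
To a linear functional $\lambda$ with $\lambda(1,\dots,1)=1$, associate the dual word $v_i=1-\lambda(\chi_i)$, $0\le i\le k+1$. The dual word of a coordinate evaluation is a step. Replacing $\lambda$ by $\lambda\circ O$, for an operation $O$, transforms the dual word by an operation $O^*$. With $\kappa=(1+\eps)/2$, the cases are as follows.
\begin{itemize}
\item If $O$ is a resampling, then $O\chi_i=\chi_{\theta^*(i)}$, where $\theta^*(i)=\#\{j:\theta(j)<i\}$. So $O^*$ is a resampling that keeps both end entries.
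\item If $O$ splits $(x_{i-1},x_i)$, then $O\chi_i=\kappa\chi_i-\eps\chi_{i+1}+\kappa\chi_{i+2}$, and the other steps map to steps. So $O^*$ fuses $(v_i,v_{i+1},v_{i+2})$ with strength $\eps$. This triple contains neither end entry.
\item If $O$ fuses $(x_{i-1},x_i,x_{i+1})$, then $O\chi_i=(1-\kappa)\chi_{i-1}+\kappa\chi_i$ and $O\chi_{i+1}=\kappa\chi_{i-1}+(1-\kappa)\chi_i$, and the other steps map to steps. So $O^*$ splits $(v_{i-1},v_i)$ with strength $\eps$.
\end{itemize}
A fusion of an end triple becomes a splitting of the corresponding end pair. Thus a free phase, read backwards, is a held phase of the dual word. If $O$ occurs while an end is held, then $O^*$ does not use the dual entry at that end to compute any other entry, so that entry can be deleted. After the deletion, a splitting of the end pair becomes a fusion of the end triple. Thus a held phase, read backwards, is a free phase.

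Now read $P$ backwards and delete each dual end entry when the switching time of that end is passed. The dual word never becomes empty, since the original word has at least two entries while both ends are held. We obtain an admissible sequence with the same number of gates. It maps a step to the word $\big(1-(P\chi_i)_t\big)_{1\le i\le k}$. The second pair of inequalities in \eqref{eq:harnack} gives \eqref{eq:dual}.

\medskip
\noindent\emph{Step 2: Seeds.} A \emph{seed} on $[a,b]$ is a word $a+(b-a)z$, where
\[
z=(0,\tfrac12+r,\tfrac12-r,1)=(\tfrac12+r)(\chi_1+\chi_3)-2r\chi_2,\qquad0\le r\le\tfrac1{12}.
\]
Let $P$ be admissible with fewer than $N$ gates, and put $w=P(\chi_1+\chi_3)$. By \eqref{eq:dual}, $0\le P\chi_2\le2w$, and hence $\frac14w\le Pz\le\frac7{12}w$. Also $0\le w_s\le2w_t$ for $s\le t$, so $0\le(Pz)_s\le5(Pz)_t$. Reversing the order of the entries and replacing $x$ by $1-x$ preserves both $z$ and admissibility. Consequently, the image $y$ under $P$ of a seed on $[a,b]$ satisfies
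\begin{equation}\label{eq:seed}
0\le y_s-a\le5(y_t-a),\qquad0\le b-y_t\le5(b-y_s)\qquad(s\le t).
\end{equation}

\medskip
\noindent\emph{Step 3: Blocks.} Let $P$ now have $N$ gates, and let $x$ be a step, which we may take to be nonconstant. We replace each operation by a random one with finitely many outcomes, whose conditional mean is the result of the given operation. By linearity, the final random word $X$ has mean $Px$.

We keep the random word partitioned into consecutive nonempty \emph{blocks}. Each block has an interval $[a,b]\subset[0,1]$, and successive intervals $[a,b]$, $[a',b']$ satisfy $b\le a'$. There are two kinds of block.
\begin{itemize}
\item A \emph{trivial} block consists of zeros and has interval $\{0\}$, or consists of ones and has interval $\{1\}$.
\item A \emph{proper} block has an interval with
\begin{equation}\label{eq:small}
0<b-a\le\min\{a,1-b\}.
\end{equation}
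It also has a \emph{history}, which is an admissible sequence with fewer gates than have been processed so far. The history maps a seed on $[a,b]$ to the block, preceded by an extra entry $a$ if the history's left end is still held, and followed by an extra entry $b$ if its right end is still held.
\end{itemize}
Only the first block may have a free left end, and only the last may have a free right end. By \eqref{eq:seed}, every block lies in its interval.

Initially there are two trivial blocks. New blocks will be created only between existing ones, so a first or last block keeps that position as long as it survives. While an end of $P$ is held, the block at that end remains the original trivial one. There are four cases to process.

\smallskip
\emph{(a) A resampling.} Discard the blocks that disappear. Extend the history of each surviving proper block by the induced resampling, keeping its extra entries.

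\smallskip
\emph{(b) A gate within one block.} A trivial block stays trivial. For a proper block, append the gate to its history. This is admissible if the gate is weak. A splitting that is not weak involves an entry at a held end of $P$, so it cannot lie within a proper block. A fusion that is not weak acts on an end triple, say the last one. The block is then the last block. We free the right end of its history and delete the extra entry $b$, if this has not been done already, before appending the fusion.

\smallskip
\emph{(c) A fusion that meets several blocks.} Here $d=x_{i+1}-x_{i-1}\ge0$. Suppose $x_i$ shares a block with $x_{i-1}$, with interval $[a,b]$. Then $x_{i-1}\le b\le x_{i+1}$, and $0\le b-x_i\le5d$ by \eqref{eq:seed} (trivially so for a trivial block). Hence $|M-x_i|\le6d$. The same bound holds by symmetry if $x_i$ shares a block with $x_{i+1}$. In the remaining case, $x_i$ lies between its two neighbors.

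The fused value is therefore within $36\eps_0d\le d/2$ of $M$, so it is a convex combination of $x_{i-1}$ and $x_{i+1}$. Keep one of these two entries in place of the triple, with the corresponding probabilities. Each outcome is covered by (a).

\smallskip
\emph{(d) A splitting between two blocks.} Let the intervals of these blocks be $[a,b]$ and $[a',b']$. If $d=x_i-x_{i-1}$ is zero, the splitting is a resampling. Otherwise, divide $[x_{i-1},x_i]$ into the three pieces
\[
[x_{i-1},b],\qquad[b,a'],\qquad[a',x_i].
\]
Choose a longest piece, preferring the middle one in a tie. Let $M'$ be its midpoint and $d'\ge d/3$ its length. If the gate is not weak, the middle piece is chosen. Indeed, at the right end we have $x_i=a'=1$ and $b-x_{i-1}\le b-a\le1-b$, and the left end is symmetric.

With probability $\frac12$, insert two copies of $x_{i-1}$ or two copies of $x_i$, choosing between them so that the mean value is $2M-M'$. This is possible because $2M-M'\in[x_{i-1},x_i]$, and it is covered by (a). With probability $\frac12$, insert
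\begin{equation}\label{eq:pair}
M'+\eps d,\quad M'-\eps d.
\end{equation}
The overall mean of the inserted pair is $M+\eps d/2,\ M-\eps d/2$, as required. It remains to assign \eqref{eq:pair} to a block.

If the chosen piece is $[x_{i-1},b]$, then the left block is proper and the gate is weak. That block is not last, so its right end is held. The pair \eqref{eq:pair} results from splitting the last pair $(x_{i-1},b)$ of its history with strength $2\eps d/d'\le6\eps_0$. This is admissible, so we add the pair to that block. The piece $[a',x_i]$ is treated symmetrically.

If the chosen piece is $[b,a']$, make \eqref{eq:pair} a new block, whose interval is the middle third of that piece. Then \eqref{eq:small} holds. Together with the endpoints of this interval, the pair is a seed, because $r=3\eps d/d'\le54\eps_0\le\frac1{12}$. Its history is empty.

\smallskip
Each gate of $P$ adds at most one gate to any history, so the construction can be continued to the end. Let $s\le t$, and let $[a,b]$ be the interval of the block containing $X_s$. Then $0\le X_s\le b\le2a\le2X_t$. Symmetrically, $0\le1-X_t\le2(1-X_s)$. Taking means proves \eqref{eq:harnack}.
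\end{proof}

\subsection{Inserting long oscillations}

In each length, let $\mathcal K$ be the closed convex hull of the words obtained from steps by resamplings and weak gates. These operations preserve $\mathcal K$. By Lemma~\ref{lem:word}, all entries of its words lie in $[0,1]$.

\begin{lemma}\label{lem:insert}
There is an integer $q\ge2$ with the following property. Let $x\in\mathcal K$ and $\alpha<\beta$, and put $M=(x_\alpha+x_\beta)/2$ and $D=\max_{\alpha\le i\le\beta}|x_i-M|$. If $|\xi_j|\le2D/q$ for $1\le j\le q$, then
\begin{equation}\label{eq:insert}
(x_0,\dots,x_\alpha,\;M+\xi_1,\dots,M+\xi_q,\;x_\beta,\dots,x_k)\in\mathcal K.
\end{equation}
\end{lemma}

\begin{proof}
Call a word $\xi$ of any length \emph{insertable} if the analogue of \eqref{eq:insert} holds. Insertability is preserved by convex combinations, and by resamplings and weak gates applied to $\xi$.

Choose $i\in[\alpha,\beta]$ with $|x_i-M|=D$. The word $(x_\alpha-M,x_i-M,x_\beta-M)$ is insertable. By resampling and by fusion, so are the single entries $x_i-M$ and $-\eps_0(x_i-M)$. Hence every constant word of modulus at most $\eps_0D$ is insertable.

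One of the two adjacent pairs in this three-entry word has a difference of modulus at least $D$. Its mean $c$ satisfies $|c|\le D$. Splitting this pair produces a pair of the opposite orientation with the same mean. By convexity, $(c-u,c+u)$ is insertable for all $|u|\le\eps_0D/2$. Average it with the constant word $-\eps_0c$, using weights in the ratio $\eps_0:1$. This shows that both $(-\gamma,\gamma)$ and $(\gamma,-\gamma)$ are insertable for $\gamma=\eps_0^2D/4$.

Starting from $(-\gamma,\gamma)$, split every adjacent pair with strength $\eps_0$, and do this $\nu$ times. This is the classical subdivision used to construct nowhere differentiable functions; see \cite{Ok}. It yields a word $f=(f_0,\dots,f_L)$ with $L=3^\nu$. Its increments $w_j=f_j-f_{j-1}$ satisfy
\[
w_j=(-1)^{j-1}|w_j|,\qquad V:=\sum_{j=1}^L|w_j|=2\gamma(1+2\eps_0)^\nu.
\]
Both $f$ and $-f$ are insertable. Extend $f$ to $\Z$ by its end values, so that $w_j=0$ outside $1\le j\le L$. Averaging $f$ with a shift of $-f$ shows that every finite segment of $w/2$ is insertable, and likewise for $-w/2$. Averaging shifts once more, the word
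\[
\frac1{2L}\sum_{j=0}^{2L-1}(-1)^j\,\frac{w_{i-j}}2=(-1)^{i-1}\frac V{4L},\qquad L\le i\le2L,
\]
is insertable.

Put $q=(L+1)/2$. This alternating word contains every word of length $q$ with entries $\pm V/(4L)$ as a subsequence. By convexity, every $\xi\in\R^q$ with all $|\xi_j|\le V/(4L)$ is insertable. Finally,
\[
\frac V{4L}\ge\frac{\eps_0^2(1+2\eps_0)^\nu D}{16q}\ge\frac{2D}q
\]
once $(1+2\eps_0)^\nu\ge32\eps_0^{-2}$, which holds for $\nu=9000$.
\end{proof}

\subsection{Completion of the proof under condition (A)}

Let $\mathcal F$ consist of the Borel functions $f:\R\to\R$ such that $(f(t_0),\dots,f(t_k))\in\mathcal K$ whenever $t_0\le\dots\le t_k$. Its members take values in $[0,1]$. It contains every nondecreasing function with values in $[0,1]$, and it is preserved by composition with nondecreasing maps. Since $\mathcal K$ is closed and convex, $\mathcal F$ is also closed under averages of measurable families.

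Let $\mathcal U$ be the set of kernels $g$ with $g*\mathcal F\subset\mathcal F$. It is convex, it contains all nonnegative kernels, and it is invariant under translations and under the dilations $g\mapsto a^{-1}g(\cdot/a)$, $a>0$. It suffices to show that $\mathcal U$ contains every $\Lambda$-dominated kernel, for $\Lambda=2q+1$.

Let $f\in\mathcal F$ and $\phi\in[0,q)$. For $\tau\in\phi+q\Z$ and $j=0,\dots,q-1$, define
\[
f_\phi(t)=M_\tau-\frac2q\big(f(\tau+j)-M_\tau\big)\quad\text{on }[\tau+j,\tau+j+1),\qquad M_\tau=\frac{f(\tau)+f(\tau+q)}2.
\]
Sample $f$ on $\phi+\Z$ over finitely many consecutive cells $[\tau,\tau+q]$. Apply Lemma~\ref{lem:insert} to each cell in turn, which leaves the other cells unchanged, and then resample. This shows that $f_\phi\in\mathcal F$.

Now average over $\phi$ uniformly. For fixed $t$, the differences $t-\tau$, $t-\tau-q$ and $t-\tau-j$ are uniform on $[0,q)$, $[-q,0)$ and $[0,1)$, respectively. The average of $f_\phi$ is therefore $h*f$, where
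\[
h=c\,\one_{[-q,q]}-\frac2q\,\one_{[0,1]},\qquad c=\frac{1+2/q}{2q}\le\frac1q.
\]
Thus the sign-changing kernel $h$ belongs to $\mathcal U$. Moreover,
\[
h(t)\le c\big(\one_{\{|t-1/2|\le\Lambda/2\}}-2\cdot\one_{\{|t-1/2|\le1/2\}}\big).
\]
Each term of \eqref{eq:dom} is consequently at least a positive multiple of a translated and dilated copy $h_l$ of $h$. A $\Lambda$-dominated kernel can thus be written as $g=\sum_l\lambda_lh_l+g_+$, with $\lambda_l>0$ and $g_+\ge0$. Integration gives $\sum_l\lambda_l+\int g_+=1$. Hence $g$ is a convex combination of members of $\mathcal U$, and $g\in\mathcal U$. Every chain \eqref{eq:chain} therefore preserves $\mathcal F$, which proves Lemma~\ref{lem:chain}. \qed

\end{document}
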